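# A short runtime analysis of the 1-ANT on LeadingOnes and BinVal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 1-ANT is one of the first ant colony optimization (ACO) algorithms whose runtime was studied rigorously. Doerr, Neumann, Sudholt and Witt proved that its runtime on the $n$-bit functions LeadingOnes and BinVal changes from superpolynomial to polynomial when the evaporation factor $\rho$ reaches the order $1/(n\log n)$. Their upper bounds on the expected runtime, $O(n^2(6e)^{1/(n\rho)})$ and $O(n^2(4e^2)^{1/(n\rho)})$, rest on a detailed study of how each leading one was gained.

This work replaces that study by a one-step inequality for a potential function with a free parameter. The inequality follows from a telescoping sum and covers both functions at once. For all $n\ge3$ and $0<\rho<1$, it bounds the expected runtime by $en^2\cdot5.19^{1/(n\rho)}$, which implies both earlier upper bounds. A compact version of the original argument for the lower bounds completes a self-contained proof of the phase transition.

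*Keywords:* Ant colony optimization, Runtime analysis, Potential functions

## 1. Introduction

Much of the theory of randomized search heuristics has been developed on simple example functions. A well-known case is the analysis of the (1+1) evolutionary algorithm by Droste, Jansen and Wegener [1]. Such studies supply methods for harder problems, so the simplicity of their proofs matters along with the bounds obtained.

For ant colony optimization (ACO), this line of research began with Gutjahr [2] and Neumann and Witt [3]. The latter introduced the 1-ANT and showed that its runtime on OneMax is very sensitive to the evaporation factor $\rho$. Doerr and Johannsen [4] simplified the pheromone model and refined this result.

Doerr, Neumann, Sudholt and Witt [5] then analyzed the 1-ANT on LeadingOnes and BinVal. With $m=\min\{1/(n\rho),n\}$, they showed that the runtime on either function is $2^{\Omega(m)}$ with probability $1-2^{-\Omega(m)}$ (Theorems 1 and 3 in [5]). They also bounded the expected runtime by $O(n^2(6e)^{1/(n\rho)})$ for LeadingOnes and by $O(n^2(4e^2)^{1/(n\rho)})$ for BinVal (Theorems 2 and 4 in [5]).

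Most of the work in [5] goes into the upper bounds. The process is first modified by removing some of the pheromone bounds. The leading ones are then classified by their history into essential bits and blocks of free riders. A single block is estimated by a symmetry argument for LeadingOnes and by a different argument for BinVal. A further lemma combines the blocks by summing over all histories of block lengths. Finally, two infinite products are estimated by splitting them and applying Stirling's formula.

We are not aware of a shorter proof of these results. Neumann, Sudholt and Witt [6] and Kötzing, Neumann, Sudholt and Wagner [7] treat the same functions for MAX–MIN ant systems by arranging the pheromones in layers. They use that these algorithms update the pheromones in every iteration, which the 1-ANT does not do. Kergaßner, Keszocze and Wanka [8] obtain an exact formula for LeadingOnes in a model with only two pheromone values.

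This paper gives a short proof of all four theorems of [5]. The new ingredient is a potential $W(s)$ that depends only on the current state and a parameter $s$. The value $W(1)$ measures how hard it is to rediscover the leading ones now. Smaller values of $s$ measure how hard this will be after further updates. An update therefore just rescales the parameter, and one inequality about a single iteration suffices. No modified process, block histories or symmetry arguments are needed. The base of the exponential also drops from $6e\approx16.3$ and $4e^2\approx29.6$ to $e^{\pi^2/6}<5.19$.

Several ingredients are due to earlier work. From [5] we keep the division of a run according to the number of leading ones and the idea of the lower bound. Our Lemma 1 is a one-step variant of their Lemmas 1 and 2. The sum that we bound by telescoping is a variant of the one they bound by induction and differentiation in their Lemma 3. Our final product estimate is classical in the theory of integer partitions [9, Section 14.7]. All of these steps are proved below, and the only result we quote is a Chernoff bound.

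Section 2 defines the algorithm, and Section 3 describes a single pheromone update. The lower and upper bounds follow in Sections 4 and 5. Section 6 contains concluding remarks.

## 2. The algorithm

We use the 1-ANT of [3,5] to maximize a function $f\colon\{0,1\}^n\to\mathbb R$. Throughout, $n\ge3$ and $0<\rho<1$.

For each bit, the ant chooses between a 1-edge and a 0-edge with probabilities proportional to their pheromone values. These two values start at $1/(4n)$ and always sum to $1/(2n)$. An update replaces a value $\tau$ by

$$
\min\left\{\frac{(1-\rho)\tau+\rho}{1-\rho+2n\rho},\ \frac{n-1}{2n^2}\right\}
\qquad\text{or}\qquad
\max\left\{\frac{(1-\rho)\tau}{1-\rho+2n\rho},\ \frac1{2n^2}\right\},
$$

according to whether the edge was chosen or not. In the spirit of [4], we work directly with the probability $p_i$ of setting bit $i$ to 1. It equals $2n$ times the value on the 1-edge. With

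$$
\beta=\frac{1-\rho}{1-\rho+2n\rho}\in(0,1),
$$

the algorithm takes the following form.

**Algorithm 1** (1-ANT).

1. Set $p_i:=1/2$ for $1\le i\le n$.
2. Construct $x$ by setting each $x_i$ to 1 independently with probability $p_i$.
3. If this is the first iteration or $f(x)\ge f(x^*)$, *accept* $x$. That is, set $x^*:=x$ and update every $p_i$ to
$$
p_i'=\begin{cases}\min\{\beta p_i+1-\beta,\ 1-1/n\}&\text{if }x_i=1,\\ \max\{\beta p_i,\ 1/n\}&\text{if }x_i=0.\end{cases}
$$
4. Go to (2).

The *runtime* $T$ is the number of solutions constructed up to and including the first optimal one. Since always $p_i\in[1/n,1-1/n]$, optimal solutions are constructed infinitely often with probability 1.

The functions of interest are

$$
\mathrm{LeadingOnes}(x)=\sum_{i=1}^n\prod_{j=1}^i x_j
\qquad\text{and}\qquad
\mathrm{BinVal}(x)=\sum_{i=1}^n2^{n-i}x_i .
$$

Both satisfy

$$
\mathrm{LeadingOnes}(x)>\mathrm{LeadingOnes}(y)\ \Longrightarrow\ f(x)>f(y). \tag{1}
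$$

For BinVal this holds because each weight exceeds the sum of all later weights. From now on, $f$ is any function satisfying (1). Its unique optimum is $1^n$.

The *level* $k$ is the number of leading ones of $x^*$, with $k=0$ before the first iteration. Property (1) has two immediate consequences, which also hold in the first iteration.

- **(A)** Every accepted solution starts with $k$ ones. In particular, the level never decreases.
- **(B)** If $k<n$, every solution starting with $k+1$ ones is accepted.

An iteration that raises the level is called an *advance*. For $k<n$, an advance is exactly the event $x_1=\dots=x_{k+1}=1$.

## 3. On a single pheromone update

To deal with the upper pheromone bound, we measure each probability relative to it.

**Definition 1.** The *deficit* $d_i$ of bit $i$ is given by $p_i=(1-1/n)(1-d_i)$.

Note that $0\le d_i\le1-p_i<1$. The next lemma shows that updates are small, but shrink the deficits of the leading ones geometrically.

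**Lemma 1.** *An update changes each $p_i$ by at most $2n\rho$. If $x_i=1$, the new deficit satisfies $d_i'\le\beta d_i$.*

**Proof.** The change of $p_i$ is at most $1-\beta=2n\rho/(1-\rho+2n\rho)\le2n\rho$.

Let $x_i=1$. If $p_i'=1-1/n$, then $d_i'=0$. Otherwise $p_i'=\beta p_i+1-\beta$, and division by $1-1/n$ gives $1-d_i'\ge\beta(1-d_i)+1-\beta=1-\beta d_i$. □

## 4. A lower bound for LeadingOnes and BinVal

For small $\rho$, the probabilities stay close to $1/2$ for many updates. As observed in [5], a constant fraction of these updates raises the level. The ant must therefore construct many leading ones before the pheromones can help it.

**Theorem 1.** *Let $f$ satisfy (1), and let $m=\min\{1/(n\rho),n\}$. With probability at least $1-2^{-m/600}$, the runtime of the 1-ANT on $f$ exceeds $2^{m/600}$.*

This bound is superpolynomial for $\rho=o(1/(n\log n))$.

**Proof.** Let $N=2^{m/600}$. We have to show $P(T\le N)\le1/N$. If $N<2$, then $P(T\le N)=2^{-n}\le1/N$, so assume $N\ge2$.

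Let $K=\lceil m/8\rceil$. Call a solution *good* if it has at least $K/8$ leading ones, and call an iteration *early* if fewer than $K$ updates precede it. Since $(K-1)\cdot2n\rho\le1/4$, Lemma 1 shows that all $p_i$ lie in $[1/4,3/4]$ in early iterations. The optimum is good, so $T\le N$ implies one of the following events.

(i) One of the first $\lfloor N\rfloor$ iterations is early and constructs a good solution.

(ii) No early iteration constructs a good solution.

By the union bound, (i) has probability at most $N(3/4)^{K/8}\le Ne^{-K/32}$.

For (ii), let $Y$ count those of the first $K$ accepted solutions that raise the level or are optimal. Event (ii) implies $Y<K/8$. Rejected solutions leave the state unchanged. Hence, by (A) and (B), each of these $K$ solutions is counted with probability at least

$$
\frac{p_1\cdots p_{k+1}}{p_1\cdots p_k}=p_{k+1}\ge\frac14,
$$

conditional on any run up to the preceding update with level $k<n$. If $k=n$, it is counted with certainty. Thus $Y$ stochastically dominates a binomial variable $X$ with parameters $K$ and $1/4$. The Chernoff bound $P(X<E(X)/2)\le e^{-E(X)/8}$ [10, Theorem 4.2] shows that (ii) has probability at most $e^{-K/32}$.

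Finally, $e^{-K/32}\le e^{-m/256}\le2^{-m/200}=N^{-3}$. Therefore $P(T\le N)\le(N+1)/N^3\le1/N$. □

## 5. An upper bound for LeadingOnes and BinVal

We now show that larger values of $\rho$ keep the leading ones easy to rediscover.

**Theorem 2.** *Let $f$ satisfy (1). The expected runtime of the 1-ANT on $f$ is at most*

$$
en^2\cdot e^{\pi^2/(6n\rho)}\ \le\ en^2\cdot5.19^{1/(n\rho)} .
$$

As $5.19<6e<4e^2$, this implies both upper bounds of [5]. In particular, $\rho=\Omega(1/(n\log n))$ gives a polynomial expected runtime.

The proof uses the following potential.

**Definition 2.** For $s\in[0,1]$, the *potential* of a state with level $k<n$ is

$$
W(s)=\prod_{i=1}^k\frac1{1-sd_i}.
$$

At level $n$ we set $W(s)=0$.

Its value at $s=1$ controls the probability of an advance, which for $k<n$ equals

$$
p_1\cdots p_{k+1}=\frac{(1-1/n)^k\,p_{k+1}}{W(1)}\ge\frac1{enW(1)}. \tag{2}
$$

An advance has two effects on the potential. It shrinks the deficits, which turns $s$ into $\beta s$. It also adds factors for the new leading ones. The next lemma bounds the cost of these factors, whatever the current probabilities are.

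**Lemma 2.** *Consider a state with level $k<n$ and potential $W$, and let $W'$ be the potential after the next iteration. For all $s\in[0,1]$,*

$$
E\bigl(W'(s)\mid\text{advance}\bigr)\le\frac{W(\beta s)}{(1-\beta s)^2}.
$$

**Proof.** Let $u=\beta s<1$ and $a_i=p_i/(1-ud_i)$. From $0\le d_i\le1-p_i$ we get

$$
1-a_i=\frac{1-p_i-ud_i}{1-ud_i}\ge(1-u)(1-p_i). \tag{3}
$$

Conditioning on an advance fixes the first $k+1$ bits and does not affect the others. So for $k<\ell<n$, the new level is $\ell$ with probability $(1-p_{\ell+1})\prod_{i=k+2}^{\ell}p_i$. In this case Lemma 1 gives $W'(s)\le\prod_{i=1}^{\ell}(1-ud_i)^{-1}$. Level $n$ contributes nothing. Using $d_{k+1}\le1$ and (3), we obtain

$$
\begin{aligned}
E\bigl(W'(s)\mid\text{advance}\bigr)
&\le\frac{W(u)}{1-ud_{k+1}}\sum_{\ell=k+1}^{n-1}(1-p_{\ell+1})\prod_{i=k+2}^{\ell}a_i\\
&\le\frac{W(u)}{(1-u)^2}\sum_{\ell=k+1}^{n-1}(1-a_{\ell+1})\prod_{i=k+2}^{\ell}a_i .
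\end{aligned}
$$

The last sum telescopes to $1-\prod_{i=k+2}^na_i\le1$. □

**Proof of Theorem 2.** Let $W_0\equiv1$ be the initial potential, and let $W_j$ be the potential immediately after the $j$-th advance. Set $W_j\equiv0$ if the optimum is found with fewer than $j$ advances.

Between the $j$-th advance and the next one, the level is constant. By (A) and Lemma 1, the deficits of the leading ones do not grow. Hence $W(s)\le W_j(s)$ for all $s$ throughout this period. By (2), the expected waiting time for the next advance, given the run up to the $j$-th, is at most $enW_j(1)$. There are at most $n$ advances, so

$$
E(T)\le en\sum_{j=0}^{n-1}E(W_j(1)). \tag{4}
$$

Next, condition on the time of the $(j+1)$-st advance and on all solutions constructed before it. This determines $W_j$ and the current state. About the new solution it reveals only that it yields an advance. Lemma 2 and $W\le W_j$ therefore bound the conditional expectation of $W_{j+1}(s)$ by $W_j(\beta s)/(1-\beta s)^2$. The same bound is trivial if there is no such advance. Thus

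$$
E(W_{j+1}(s))\le\frac{E(W_j(\beta s))}{(1-\beta s)^2}.
$$

Applying this with $s=1,\beta,\beta^2,\dots$ until $W_0\equiv1$ is reached gives

$$
E(W_j(1))\le\prod_{t=1}^{j}\frac1{(1-\beta^t)^2}. \tag{5}
$$

Bernoulli's inequality yields $\beta^{-r}\ge(1+2n\rho)^r\ge1+2n\rho r$ for $r\ge1$. Expanding the logarithm and exchanging the two nonnegative sums, we find

$$
\sum_{t=1}^\infty\ln\frac1{1-\beta^t}
=\sum_{r=1}^\infty\sum_{t=1}^\infty\frac{\beta^{tr}}r
=\sum_{r=1}^\infty\frac1{r(\beta^{-r}-1)}
\le\frac1{2n\rho}\sum_{r=1}^\infty\frac1{r^2}
=\frac{\pi^2}{12n\rho}.
$$

So the right-hand side of (5) is at most $e^{\pi^2/(6n\rho)}$, and (4) proves the theorem. □

## 6. Conclusions

Theorems 1 and 2 recover the phase transition at $\rho$ of order $1/(n\log n)$ found by Doerr, Neumann, Sudholt and Witt. They apply to every function satisfying (1), including LeadingOnes and BinVal, and have explicit constants. The upper bound becomes short because the parameter of the potential accounts for future updates, so the history of the leading ones need not be recorded.

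Two questions remain. The exponents in the two theorems have very different constants, and we have not determined the correct one for either function. It would also be interesting to know whether a parametrized potential helps on general linear functions, where an accepted solution may lose leading ones.
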